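# The Exact Worst Case Regret of Multi-label Methods of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label methods are usually classified by the order of the label dependence they exploit. Calibrated label ranking, a standard method of order two, has a worst case regret tending to one on several metrics. This leaves open how well any method of a given order can perform. In this paper that question is answered exactly, for every fixed order as the number of labels grows. For the $F_\beta$-measure, the smallest worst case regret of a deterministic method that knows the joint distribution of every $k$ labels is

$$\frac{1}{1+\sin\big(\min\{k\arctan(1/\beta),\ \pi/2\}\big)}.$$

At every order, the value is $1/2$ for Jaccard distance and subset 0/1 loss, and $1$ for normalized rank loss. Optimal methods are given in all cases. One of them is a pairwise method that is optimal for $F_1$, Jaccard distance and subset 0/1 loss simultaneously, and runs in polynomial time up to any fixed tolerance. No method of higher fixed order improves on it. No change to the voting or the threshold of calibrated label ranking matches it on $F_1$.

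**Keywords:** Multi-label learning, Label dependence, Minimax regret, Pairwise preference

## 1. Introduction

A multi-label classifier chooses a subset of $n$ labels for each instance. A distribution over these subsets has exponentially many parameters, so many methods examine only a few labels at a time. This leads to the familiar division into first-order, second-order and high-order methods (Zhang and Zhou, 2014). Binary relevance (BR) examines single labels, calibrated label ranking (CLR) examines pairs (Fürnkranz et al., 2008), and random $k$-labelsets examines groups of $k$ (Tsoumakas and Vlahavas, 2007).

Mello et al. (2022) proved that the worst case regret of weighted CLR tends to one for subset 0/1 loss, Jaccard distance and F-measure. For its ranking component, ranking by pairwise comparison (RPC), they obtained a lower bound of $1/6$ on normalized rank loss. They attributed this behaviour to the pairwise approach of these methods, and proposed investigating better thresholds and other pairwise approaches. Behind their proposal is a basic question: how much is each order of label dependence worth, when it is used in the best possible way?

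The objective of this paper is to answer that question in the worst case. The main result, Theorem 7, is the formula in the abstract. It shows that each additional order helps the $F_\beta$-measure until $k\arctan(1/\beta)$ reaches a right angle, and that no further fixed order helps. For $F_1$, the value is $2-\sqrt2\approx0.586$ at order one and $1/2$ at every higher order. The base classifiers of CLR turn out to be worth exactly as much as order one. The main difficulty is the upper bound, since one prediction must compete with all others under all distributions having the given marginals. For $\beta\ge1$, it is shown that the most optimistic prediction achieves the optimal bound.

Earlier regret analyses concern particular methods. Dembczyński et al. (2012) showed that BR has worst case subset 0/1 regret $1/2$, so that upper bound is theirs. Waegeman et al. (2014) showed that maximizing $F_1$ under an independence assumption has worst case regret tending to one.[^1] They also gave an exact maximizer based on quadratically many parameters, and Zhang (2026a,b) studied the dimension required by convex surrogates for $F_1$ and Jaccard distance. The statistics used in those methods depend on the whole labelling, so they do not have bounded order. Wang and Dai (2026) use means and covariances to optimize $F_1$, under a spatial model of dependence. No assumption on the distribution is made here.

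The use of polynomial approximation to determine what low-order marginals reveal follows Linial and Nisan (1990). The one-variable construction below uses polynomials of Bernstein–Szegő type (Szegő, 1975) and the classical alternation argument for moment problems (Karlin and Studden, 1966).

Section 2 defines the metrics and the methods. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

[^1]: Waegeman et al. (2014, Theorem 3.1 of the arXiv version) also state that the worst case $F_1$ regret of BR is $1/2$, which would contradict Theorem 7. That value is too small. If $\{1\}$ and $\{2\}$ each have probability $1/2-\epsilon$ and $\emptyset$ has the rest, BR predicts $\emptyset$, and its regret against $\{1,2\}$ tends to $2/3$. This is essentially the distribution in Theorem 10 of Mello et al. (2022).

## 2. Multi-label Learning

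A labelling is a subset of $\mathcal L=\{1,\dots,n\}$. As in Dembczyński et al. (2012), the feature vector is fixed and omitted, and the true labelling $Y$ follows a distribution $\mathbf P$. Let $Y_i$ be the indicator of $i\in Y$. For a non-empty set $S$, let

$$X_S=|Y\cap S|/|S|.$$

The Iverson bracket is written $[\![\cdot]\!]$, and $[t]_+=\max\{t,0\}$.

### 2.1 Multi-label metrics

For $\beta>0$, put

$$a=\frac1{1+\beta^2},\qquad b=1-a,\qquad \theta=\arctan(1/\beta),$$

so that $\sin^2\theta=a$. The $F_\beta$-measure and the Jaccard index of a prediction $h$ are

$$F(y,h)=\frac{|y\cap h|}{a|h|+b|y|},\qquad J(y,h)=\frac{|y\cap h|}{|y\cup h|},$$

both equal to $1$ when $y=h=\emptyset$. The denominator of $F$ can also be written as $|y\cap h|+a|h\setminus y|+b|y\setminus h|$. The corresponding losses are $L_F=1-F$ and $L_J=1-J$. The subset 0/1 loss is $L_s(y,h)=[\![y\ne h]\!]$.

Define on $[0,1]$ the functions

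$$\varphi(x)=\frac{x}{a+bx},\qquad \ell(x)=1-\varphi(x)=\frac{a(1-x)}{a+bx}.$$

The function $\varphi$ is increasing and concave. For $S\neq\emptyset$,

$$F(Y,S)\le\varphi(X_S),\quad\text{with equality if }Y\subseteq S. \tag{1}$$

A ranking is a permutation of $\mathcal L$. Its normalized rank loss $L_{\hat r}$ is the fraction of pairs $i\in y$, $j\notin y$ in which $j$ is ranked above $i$. It is zero when there are no such pairs.

### 2.2 Optimal Risk and Regret

The regret of a prediction $h$ is

$$r_L(h,\mathbf P)=\mathbb E_{\mathbf P}L(Y,h)-\min_{h'}\mathbb E_{\mathbf P}L(Y,h').$$

Write $\mathbf P\sim_k\mathbf P'$ if the two distributions agree on every group of at most $k$ labels. This is equivalent to $\mathbf P(T\subseteq Y)=\mathbf P'(T\subseteq Y)$ for all $|T|\le k$. It is also equivalent to equality of the expectations of all polynomials of degree at most $k$ in $Y_1,\dots,Y_n$.

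A *method of order $k$* is a map $\mathbf h$ from distributions to predictions such that $\mathbf P\sim_k\mathbf P'$ implies $\mathbf h(\mathbf P)=\mathbf h(\mathbf P')$. The quantity studied in this paper is the minimax regret

$$r_L^*(n,k)=\inf_{\mathbf h\text{ of order }k}\ \sup_{\mathbf P}\ r_L(\mathbf h(\mathbf P),\mathbf P).$$

For Hamming loss and unnormalized rank loss it is zero already at order one (Dembczyński et al., 2012), so these two metrics need no further analysis.

### 2.3 Methods of bounded order

Let $p_{ij}=\mathbf P(Y_i=Y_j=1)$, so that $p_{ii}$ is the marginal probability of label $i$. BR predicts $\{i:p_{ii}>1/2\}$. The ideal base classifiers of CLR return the values $p_{ii}$ and

$$f(\mathbf P,i,j)=\mathbf P(Y_i=1\mid Y_i\ne Y_j),$$

with $f=1/2$ if the condition has probability zero. Call a classifier *CLR-based* if it is any function of these values. This covers every voting scheme and calibration threshold computed from them. All CLR-based methods have order two.

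Two further methods are analyzed here. The *optimistic method* of order $k$ predicts

$$\mathbf h^{\rm opt}(\mathbf P)\in\operatorname*{argmax}_h\ \max_{\mathbf P'\sim_k\mathbf P}\mathbb E_{\mathbf P'}F(Y,h),$$

with ties broken in a fixed order. The inner maximum exists by compactness.

*Pairwise completion* has order two and a parameter $\kappa\in[0,1]$. It scores a label $j$ inside a set $S\ni j$, and then the set itself, by

$$s(j,S)=p_{jj}+\frac{\kappa}{|S|}\sum_{l\in S}(p_{jj}-p_{jl}),\qquad \tau(S)=\frac1{|S|}\sum_{j\in S}s(j,S).$$

As in CLR, the score of a label is its marginal plus pairwise votes. Here the votes are the unconditional probabilities $\mathbf P(Y_j=1,Y_l=0)$, and they are averaged over the candidate set. The swaps in Algorithm 1 are modelled on local search for proportional approval voting (Aziz et al., 2018).

**Algorithm 1:** Pairwise completion.

**Input:** A symmetric matrix $(p_{ij})$ with entries in $[0,1]$, the parameter $\kappa$, and a tolerance $\epsilon\ge0$.

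1. Let $C:=\{i:p_{ii}>1/2\}$ and $O:=\mathcal L\setminus C$.
2. For each $m=1,\dots,|O|$:
   - Start from any $S\subseteq O$ of size $m$.
   - While some $i\in S$ and $j\in O\setminus S$ satisfy $s(j,S')>s(i,S)+\epsilon$, where $S'=(S\setminus\{i\})\cup\{j\}$, replace $S$ by $S'$.
   - Let $S_m$ be the final set.
3. Let $A:=S_m$ for the largest $m$ with $\tau(S_m)>1/2$. If there is no such $m$, let $A:=\emptyset$.
4. Return $C\cup A$.

All arbitrary choices are made in a fixed order. For $\kappa=0$ the algorithm is BR.

## 3. Theoretical insights

For $k\ge1$ and $\beta>0$, define

$$V=V_k(\beta)=\frac1{1+\sin(\min\{k\theta,\pi/2\})},\qquad \eta=2V-1.$$

These numbers come from a problem in one variable. Part (a) of the next proposition gives the special distributions used in the lower bound. Part (b) gives the polynomial used in the upper bound.

**Proposition 1** *For all $k\geq 1$ and $\beta>0$:*

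*(a) There are finitely supported distributions $\mu,\nu$ on $[0,1]$, with equal moments up to order $k$, such that $\mu(\{0\})=V$ and $\mathbb E_\nu\varphi=V$.*

*(b) There is a polynomial $q$ of degree at most $k$ such that $q(0)=1$ and, on $[0,1]$,*

$$0\le q\le\ell+\eta,\qquad 1-q\le2\varphi.$$

**Proof** See Appendix A. ■

**Theorem 2** *Fix $k$, $\beta$ and $\gamma>0$. For all sufficiently large $n$, there are distributions $\mathbf P_1\sim_k\mathbf P_2$ such that every prediction $h$ satisfies*

$$\max\{r_F(h,\mathbf P_1),\,r_F(h,\mathbf P_2)\}\ge V_k(\beta)-\gamma.$$

*For $k=1$, they can also be chosen with $f(\mathbf P_1,i,j)=f(\mathbf P_2,i,j)$ for all $i\ne j$. The same statements hold for Jaccard distance and subset 0/1 loss, with $1/2$ in place of $V_k(\beta)$.*

**Proof** See Appendix B. ■

Under $\mathbf P_1$, large predictions are spoiled by a multitude of individually rare labels. Under $\mathbf P_2$, small predictions miss almost all relevant labels. Neither distribution ever produces the empty labelling, so the bound does not come from the convention for $0/0$.

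The next proposition is the central step towards the matching upper bound.

**Proposition 3** *Let $\beta\ge1$. For any two predictions $h,h'$, there is a polynomial $Q$ of degree at most $k$ in the label indicators such that, for all $y$,*

$$F(y,h)\le Q(y)\le1+\eta+2F(y,h)-F(y,h').$$

**Proof** See Appendix C. ■

**Theorem 4** *For $\beta\ge1$ and all $n$, $k$ and $\mathbf P$, the optimistic method of order $k$ has $F_\beta$ regret at most $V_k(\beta)$.*

**Proof** Let $h$ be the optimistic prediction, and let $\mathbf P'\sim_k\mathbf P$ attain its inner maximum. For any $h'$, the definition of $h$ and Proposition 3 give

$$\begin{aligned}\mathbb E_{\mathbf P}F(Y,h')&\le\mathbb E_{\mathbf P'}F(Y,h)\le\mathbb E_{\mathbf P'}Q=\mathbb E_{\mathbf P}Q\\&\le1+\eta+2\,\mathbb E_{\mathbf P}F(Y,h)-\mathbb E_{\mathbf P}F(Y,h').\end{aligned}$$

Therefore $\mathbb E_{\mathbf P}F(Y,h')-\mathbb E_{\mathbf P}F(Y,h)\le(1+\eta)/2=V$. ■

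Thus a method that considers only the best case of each prediction has the optimal worst case guarantee. It is not claimed to be efficient. For $\beta\le1$, which includes the usual F-measure, an efficient method is available.

**Theorem 5** *Let $0<\beta\le1$ and $\kappa=\beta^2$. Suppose that each input of Algorithm 1 is within $\delta\ge0$ of the true $p_{ij}$. Then its output $h$ satisfies*

$$\max\{r_F(h,\mathbf P),\ r_J(h,\mathbf P),\ r_s(h,\mathbf P)\}\le\tfrac12+\epsilon+3\delta.$$

*The bounds on $r_J$ and $r_s$ also hold for $\kappa=0$. The algorithm always terminates, and it takes $O(n^4/\epsilon)$ arithmetic operations if $0<\epsilon\le1$.*

**Proof** See Appendix D. ■

Pairwise completion needs one base classifier per label and one per pair, exactly as CLR does. Its guarantee is also stable under estimation errors. By contrast, Mello et al. (2022) showed that an arbitrarily small probability can make the regret of CLR close to one.

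At order one, a threshold is enough.

**Proposition 6** *For every $\beta>0$, the prediction $\{i:p_{ii}>1-V_1(\beta)\}$ has $F_\beta$ regret at most $V_1(\beta)$.*

**Proof** See Appendix E. ■

These results combine into the main theorem.

**Theorem 7** *For every $k\ge1$ and $\beta>0$,*

$$\sup_n r_F^*(n,k)=\lim_{n\to\infty}r_F^*(n,k)=\frac1{1+\sin\big(\min\{k\arctan(1/\beta),\pi/2\}\big)}.$$

*For Jaccard distance and subset 0/1 loss, the supremum and the limit equal $1/2$ for every $k\ge1$.*

**Proof** A method of order $k$ makes the same prediction on the two distributions of Theorem 2. This proves the lower bounds.

For $F_\beta$, the upper bound follows from Theorem 4 if $\beta\ge1$, and from Proposition 6 if $k=1$. In the remaining case, $\beta<1$ and $k\ge2$, one has $k\theta>\pi/2$ and $V=1/2$. Theorem 5 then applies with $\epsilon=\delta=0$. For the other two losses, apply Theorem 5 with $\kappa=\epsilon=\delta=0$, which gives a method of order one. ■

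Some values of $V_k(\beta)$ are shown below.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| $F_{1/2}$ | 0.528 | 1/2 | 1/2 | 1/2 | 1/2 |
| $F_1$ | 0.586 | 1/2 | 1/2 | 1/2 | 1/2 |
| $F_2$ | 0.691 | 5/9 | 0.504 | 1/2 | 1/2 |
| $F_3$ | 0.760 | 5/8 | 0.549 | 25/49 | 1/2 |

The last useful order is $\lceil\pi/(2\theta)\rceil$, which is about $\pi\beta/2$ for large $\beta$. The more a metric emphasizes recall, the higher the order of dependence that is worth modelling. Pairs are as good as any fixed order exactly when $\beta\le1$.

It is now possible to say how far CLR can be repaired.

**Theorem 8** *The minimax $F_\beta$ regret of CLR-based methods is at most $V_1(\beta)$ for every $n$, and tends to $V_1(\beta)$ as $n\to\infty$.*

**Proof** The method of Proposition 6 is CLR-based. By Theorem 2 with $k=1$, every CLR-based method makes the same prediction on $\mathbf P_1$ and $\mathbf P_2$. ■

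Since $V_2(\beta)<V_1(\beta)$ for all $\beta$, pairwise information always has worst case value, and the pairwise problems of CLR lose all of it. For $F_1$, the limiting regret $1$ of weighted CLR splits into three parts:

- $\sqrt2-1\approx0.414$ can be removed by combining the same base classifiers better.
- A further $3/2-\sqrt2\approx0.086$ can be removed only by changing the base problems.
- The remaining $1/2$ cannot be removed at any fixed order.

The last result concerns ranking.

**Theorem 9** *For every $k\ge1$, $\lim_{n\to\infty}r^*_{\hat r}(n,k)=1$.*

**Proof** See Appendix F. ■

For RPC with any fixed rule for ties, this raises the lower bound of $1/6$ to the largest possible value as $n$ grows. It also shows that every deterministic ranker of fixed order shares this failure.

## 4. Conclusion

The limiting minimax regret has been determined at every fixed order for the five metrics considered by Mello et al. (2022), and for the whole $F_\beta$ family. The results confirm that the conditional comparisons of CLR discard useful information. They also show that working with pairs is not itself the obstacle: for $F_1$, Jaccard distance and subset 0/1 loss, one pairwise method is optimal among methods of all fixed orders.

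The analysis concerns deterministic methods in the worst case, and makes no claim about average performance on real data. For randomized classifiers, Theorem 2 gives half of each lower bound, and the exact values remain open. It also remains open whether $V_k(\beta)$ can be approached in polynomial time when $\beta>1$ and $k\ge2$.

## Appendix A. Proof of Proposition 1

Let $T_k$ and $U_{k-1}$ be the Chebyshev polynomials, so that $\cos kt=T_k(\cos t)$ and $\sin kt=\sin t\;U_{k-1}(\cos t)$. In each of two cases, everything except $1-q\le2\varphi$ is proved first, together with the property

$$\text{all roots of }q\text{ are real and positive, and }q'(0)\ge-1/a. \tag{2}$$

**Case $k\theta<\pi/2$.** Put $s=\sin k\theta$ and $c=\cos k\theta$. Then

$$\eta=\frac{1-s}{1+s},\qquad \sqrt\eta=\frac c{1+s}=\tan\Big(\frac\pi4-\frac{k\theta}2\Big)>0.$$

For $x\in[0,1]$, define $t\in[\theta,\pi/2]$ by $\sin^2t=a+bx$. Then $\cos^2t=b(1-x)$ and $\sqrt\ell=\tan\theta\cot t$. Let

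$$G=\sqrt\ell\,\sin kt+\sqrt\eta\,\cos kt=\tan\theta\,\cos t\;U_{k-1}(\cos t)+\sqrt\eta\,T_k(\cos t).$$

Both $G$ and $\cos kt$ are polynomials in $\cos t$, of degree at most $k$ and with the parity of $k$. Hence $q=G^2$ and $G\cos kt$ are polynomials of degree at most $k$ in $\cos^2t$, and therefore in $x$. At $x=0$, $G=s+c^2/(1+s)=1$.

Define $\psi\in(0,\pi/2]$ by $\sin\psi=\sqrt{\eta/(\ell+\eta)}$, and let $\Theta=kt+\psi$. Then

$$G=\sqrt{\ell+\eta}\,\sin\Theta,$$

which gives $0\le q\le\ell+\eta$. The phase $\Theta$ is continuous and strictly increasing in $x$. It starts at $\pi/4+k\theta/2<\pi/2$ and ends at $(k+1)\pi/2$. So there are points

$$0=x_0<x_1<\dots<x_{k+1}=1,\qquad \Theta(x_j)=j\pi/2\quad(j\ge1).$$

The polynomial $q$ vanishes at $x_j$ for every even $j\ge2$. Its roots in $(0,1)$ are at least double, because $q\ge0$ there. For either parity of $k$ this accounts for $k$ roots, hence for all of them. Since $\ell'(0)=-1/a$,

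$$q'(0)=-\frac sa+2k\,t'(0)\,(c-\sqrt\eta\,s)\ge-\frac1a,$$

where $t'(0)>0$ and $c-\sqrt\eta\,s=c/(1+s)>0$ were used. This proves (2).

The divided-difference weights $w_j=\prod_{i\ne j}(x_j-x_i)^{-1}$ alternate in sign. They satisfy $\sum_jw_jg(x_j)=0$ for every polynomial $g$ of degree at most $k$. Let $\mu$ have masses proportional to $|w_j|$ at the $x_j$ with $j$ even, and define $\nu$ in the same way for $j$ odd. Taking $g=1$ shows that the normalizing constants agree. Thus $\mu$ and $\nu$ have equal moments up to order $k$.

The polynomial $G\cos kt$ equals $c$ at $x_0$ and vanishes at the other even points. At the odd points, $\cos kt=\sin\Theta\sin\psi$, so it equals $\sqrt\eta$. Equating its two expectations gives

$$\mu(\{0\})=\sqrt\eta/c=V.$$

Equating the two expectations of $q$ gives $V=\mathbb E_\nu\ell+\eta$. Hence $\mathbb E_\nu\varphi=1+\eta-V=V$.

**Case $k\theta\ge\pi/2$.** Here $k\ge2$, $V=1/2$ and $\eta=0$. For (a), take $\mu=\nu$ uniform on $\{0,1\}$.

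Put $t_0=\pi/(2k)\le\theta$, and define $t\in[t_0,\pi/2]$ by $\sin^2t=(a+bx)\sin^2(t_0)/a$. Let

$$q=\ell\sin^2kt=\sin^2(t_0)\,(1-x)\,U_{k-1}(\cos t)^2.$$

The last factor is a polynomial of degree $k-1$ in $\sin^2t$, with roots $\sin^2(j\pi/k)$ for $1\le j<k$. These all exceed $\sin^2t_0$. So $q$ has degree $k$ in $x$, and all its roots are positive. Clearly $q(0)=1$ and $0\le q\le\ell$. The derivative of $\sin^2kt$ vanishes at $t_0$, so $q'(0)=\ell'(0)=-1/a$. This proves (2).

**The remaining inequality.** By (2), $q(x)=\prod_i(1-x/\xi_i)$ with $\xi_i>0$ and $\sum_i1/\xi_i\le1/a$. For $x\le\min_i\xi_i$, the product is at least $1-x\sum_i1/\xi_i$. For larger $x\in[0,1]$ the same bound holds, because it is negative and $q\ge0$. Therefore

$$1-q(x)\le\min\{1,x/a\}\le\frac{2x}{a+x}\le2\varphi(x).\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

Let $m=\lfloor n^{1/3}\rfloor$. Divide the labels into $\{1\}$, a group $B$ of size $m^2$, and the remaining group $N$. Note that $|N|/m^2\to\infty$.

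A distribution $\pi$ on $[0,1]^2$ defines a label distribution $\mathbf P_\pi$ as follows. Draw $(x,w)$ from $\pi$ and include label $1$. Then, independently, include each label of $B$ with probability $x$ and each label of $N$ with probability $w$. If two such distributions $\pi$ have equal moments $\int x^iw^j\,d\pi$ for $0\le i,j\le k$, their label distributions are related by $\sim_k$.

**Two distributions.** Fix a small $\epsilon>0$ and take $\mu,\nu$ from Proposition 1. Let

- $\pi_1^0$ be the law of $(x,\ \epsilon[\![x>0]\!])$ with $x\sim\mu$;
- $\pi_2^0$ be the law of $(\max\{x,\epsilon\},\ 0)$ with $x\sim\nu$.

The estimates below use the fact that $\mathbb E[1/(1+Z)]\le1/(Mp)$ when $Z$ is binomial with parameters $M$ and $p$.

Under $\mathbf P_{\pi_1^0}$, the prediction $\{1\}$ has expected $F$ at least $\mu(\{0\})=V$. Consider any $h$ with $|h|>m$. If $x=0$, then $Y=\{1\}$ and $F(Y,h)\le1/(am)$. If $x>0$, use

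$$F(Y,h)\le\frac{|Y\cap h\cap N|}{a|h|}+\frac{1+m^2}{b(1+|Y\cap N|)}.$$

The conditional expectation of the right side is at most $\epsilon/a+(1+m^2)/(b\epsilon|N|)$. So $h$ has regret at least $V-\epsilon/a-o(1)$, uniformly in $h$.

Under $\mathbf P_{\pi_2^0}$, one has $Y\subseteq\{1\}\cup B$. By (1) and the law of large numbers, the expected $F$ of $\{1\}\cup B$ tends to $\mathbb E_\nu\varphi(\max\{x,\epsilon\})\ge V$. Every $h$ with $|h|\le m$ satisfies

$$\mathbb EF(Y,h)\le\mathbb E\frac m{b|Y|}\le\frac1{b\epsilon m}.$$

So every such $h$ has regret at least $V-o(1)$.

**Matching the marginals exactly.** For $0\le i,j\le k$, the moments of $\pi_1^0$ and $\pi_2^0$ differ by at most $\epsilon$. Consider the linear map sending a signed measure on the grid $\{0,1/k,\dots,1\}^2$ to these moments. It is a tensor product of two Vandermonde maps, hence invertible. So there is a signed measure $\sigma=\sigma^+-\sigma^-$ on the grid with the same moments as $\pi_1^0-\pi_2^0$. It has total mass zero and total variation $O_k(\epsilon)$.

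Let $\rho$ be the unit mass at $(1/2,1/2)$, and define probability measures

$$\pi_1\propto\pi_1^0+\sigma^-+\epsilon\rho,\qquad \pi_2\propto\pi_2^0+\sigma^++\epsilon\rho.$$

Their normalizing constants and their moments agree. Hence $\mathbf P_1=\mathbf P_{\pi_1}$ and $\mathbf P_2=\mathbf P_{\pi_2}$ satisfy $\mathbf P_1\sim_k\mathbf P_2$. Replacing $\pi_i^0$ by $\pi_i$ changes each regret by $O_k(\epsilon)$, uniformly in $n$. Choosing $\epsilon$ small and then $n$ large proves the bound.

**The values of $f$.** For $k=1$, the matched moments include that of $xw$. Thus two labels from different groups have the same joint distribution under $\mathbf P_1$ and $\mathbf P_2$. For two labels in the same group, symmetry gives $f=1/2$ under both. The mass at $(1/2,1/2)$ makes every conditioning probability positive.

**The other two losses.** Repeat the construction with $\beta=1$ and with $\mu=\nu$ uniform on $\{0,1\}$. Then $\{1\}$ has probability at least $1/2$ under $\mathbf P_{\pi_1^0}$, and $\{1\}\cup B$ has probability at least $1/2$ under $\mathbf P_{\pi_2^0}$. The upper bounds on the utility of $h$ remain valid because $[\![y=h]\!]\le J(y,h)\le F(y,h)$. ■

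## Appendix C. Proof of Proposition 3

Take $q$ from Proposition 1. If $h=h'$, use $Q=1$. If $h=\emptyset\ne h'$, use $Q=q(X_{h'})$. If $h'=\emptyset\ne h$, use $Q=1+\eta-q(X_h)$. The last two choices work by (1), because $[\![x=0]\!]\le q(x)\le1+\eta-\varphi(x)$. From now on, both predictions are non-empty.

**The polynomial.** Let $A=h'\setminus h$. Give weight $1$ to the labels of $h$ and weight $b$ to those of $A$. Put

$$M=|h|+b|A|,\qquad \alpha=\frac{b|A|}M,\qquad p=|y\cap h|,\qquad z=|y\cap A|,\qquad x=\frac{p+bz}M.$$

Define

$$r=\frac p{Mx},\qquad \zeta=\frac{b(|A|-z)}{M(1-x)},$$

with $r=0$ if $x=0$ and $\zeta=0$ if $x=1$. Thus $r$ is the share of $h$ in the relevant weight, and $\zeta$ is the share of $A$ in the irrelevant weight. Both lie in $[0,1]$. Let

$$Q=r\,\big(1-q(x)\big)+\zeta\,\big(q(x)-q(1)\big)+\alpha q(1)+(1-\alpha)\eta.$$

The quotients $(1-q(x))/x$ and $(q(x)-q(1))/(1-x)$ are polynomials of degree at most $k-1$. The quantities $p$, $z$ and $x$ are linear in the label indicators. Hence $Q$ is a polynomial of degree at most $k$, and the conventions at $x=0$ and $x=1$ agree with it.

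**Isolating the error $\eta$.** The definitions give

$$r\ge\frac pM,\qquad 1-\zeta\ge\frac{|h|-p}M,\qquad 1-r\ge\frac{bz}M,\qquad \zeta\ge\frac{b(|A|-z)}M.$$

Adding the first two, and then the last two, shows that $\alpha-1\le\zeta-r\le\alpha$.

Let $\bar q=\min\{q(x),\ell(x)\}$ and $\bar Q=(1-\bar q)r+\bar q\zeta$, so that $\bar Q\in[0,1]$. Then

$$Q-\bar Q-(1-\alpha)\eta=(q(x)-\bar q)(\zeta-r)+q(1)(\alpha-\zeta).$$

Both $q(x)-\bar q$ and $q(1)$ lie in $[0,\eta]$. The right side is linear in these two numbers. At the corners of $[0,\eta]^2$ it takes the values

$$0,\qquad \eta(\zeta-r),\qquad \eta(\alpha-\zeta),\qquad \eta(\alpha-r),$$

which all lie in $[(\alpha-1)\eta,\alpha\eta]$. Therefore $\bar Q\le Q\le\bar Q+\eta$. Writing $F=F(y,h)$ and $F'=F(y,h')$, it remains to prove

$$F\le\bar Q\qquad\text{and}\qquad F'-2F\le1-\bar Q. \tag{3}$$

**Two bounds on $\bar Q$.** Put

$$u=a(|h|-p),\qquad v=bz,\qquad e=ab(|A|-z),\qquad D=p+u+v+e=M(a+bx).$$

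Then $r\varphi(x)=p/D$ and $\zeta\ell(x)=e/D$. Since $0\le\bar q\le\ell(x)$,

$$\bar Q\ \text{ lies between }\ r\ \text{ and }\ \frac{p+e}D. \tag{4}$$

Proposition 1 also gives $1-\bar q=\max\{1-q(x),\varphi(x)\}\le2\varphi(x)$. Hence

$$\bar Q\le\frac{2p+e}D. \tag{5}$$

Let $p'=|y\cap h'|$, so that $p'\le p+z$, and let $N=b\,|y\setminus(h\cup h')|$. Then

$$F=\frac p{d+N},\qquad F'=\frac{p'}{d'+N},$$

where

$$d=p+u+v=D-e,\qquad d'=p'+a|h'\setminus y|+b|(y\cap h)\setminus h'|\ \ge\ p'+e/b.$$

Both $d$ and $d'$ are positive, because $h$ and $h'$ are non-empty.

**The first inequality of (3).** One has $F\le p/d\le r$ and $F\le p/(D-e)\le(p+e)/D$. By (4), $F\le\bar Q$.

**The second inequality of (3).** Since $\bar Q\le1$, it may be assumed that $F'>2F$.

Suppose first that $d>d'$. Then $(d'+N)/(d+N)\ge d'/d$, so

$$F'-2F=\frac1{d'+N}\Big(p'-2p\,\frac{d'+N}{d+N}\Big)\le\frac{p'}{d'}-\frac{2p}d.$$

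Moreover $1-p'/d'\ge e/D$. This is clear if $e=0$. Otherwise it follows from $1-p'/d'\ge e/(bp'+e)$ and $bp'\le p+v$. Using $d\le D$ and (5),

$$F'-2F\le1-\frac{e+2p}D\le1-\bar Q.$$

Suppose now that $d\le d'$. Then $F'-2F\le(p'-2p)/(d'+N)$, so $p'>2p$ and $z>p$. It follows that

$$F'-2F\le\frac{p'-2p}{p'+e/b}\le\frac{z-p}{z+p+e/b}\le\frac z{z+2p+e/b}\le\frac v{v+p+e}.$$

The second step uses $p'\le p+z$. The third adds $p$ to the numerator and the denominator. The fourth uses $b\ge1/2$, which is the hypothesis $\beta\ge1$.

The last fraction is at most $v/(v+p)=1-r$. It is also at most $(v+u)/D=1-(p+e)/D$. By (4), it is at most $1-\bar Q$. ■

## Appendix D. Proof of Theorem 5

**Step 1: comparing two predictions.** This step holds for every $\beta>0$. Let $h=K\cup S$ and $h'=K\cup T$, where $K$ is disjoint from $S$ and from $T$. The sets $S$ and $T$ may overlap. Assume $h'\ne\emptyset$ and $h\ne h'$. Put

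$$c=|K|,\quad L=|S|,\quad g=|T|,\qquad u=|Y\cap K|,\quad v=|Y\cap S|,\quad z=|Y\cap T|.$$

Let $x=v/L$ and $x'=z/g$, with $x=1$ if $L=0$ and $x'=0$ if $g=0$. Write $\Delta_F=F(Y,h')-F(Y,h)$, and define $\Delta_J$ in the same way. Then

$$\Delta_F\le F(Y,T)\qquad\text{if }g>L, \tag{6}$$

$$\Delta_F\le\Big[1-\frac{a(g-z)+v}{aL+bz}\Big]_+\qquad\text{if }g\le L, \tag{7}$$

$$\Delta_J\le\frac g{c+g}\,x'+\frac c{c+g}\,[1-2x]_+. \tag{8}$$

For (6), $|h'|>|h|$ implies $F(Y,h)\ge u/(a|h'|+b|Y|)$. Hence $\Delta_F\le z/(a|h'|+b|Y|)\le F(Y,T)$.

For (7), note that $L>0$ because $h\ne h'$. Direct calculation gives

$$\Delta_F=\frac{z-v+a(L-g)F(Y,h')}{a|h|+b|Y|}.$$

The numerator is at most $z-v+a(L-g)=aL+bz-a(g-z)-v$. The denominator is at least $aL+bz$. This gives (7).

For (8), let $d=|Y\cup h'|$. Then $d\ge c+g$, $d\ge v$ and $|Y\cup h|\le d+L-v$. Therefore

$$\Delta_J\le\frac{u+z}d-\frac{u+v}{d+L-v}=\frac zd+\frac{u(L-v)-vd}{d(d+L-v)}.$$

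The first term on the right is at most $gx'/(c+g)$. The second is zero if $L=0$. Otherwise its numerator is at most $c(L-2v)$, since $u\le c\le d$, and its denominator is at least $(c+g)L$. This gives (8).

**Step 2: what the algorithm guarantees.** Let $\lambda=1/2+\epsilon+3\delta$ and $\omega(x)=(1-x)(1-\kappa x)$. On $[0,1]$, the function $\omega$ is convex and

$$\omega(x)\ge[1-(1+\kappa)x]_+\ge[1-2x]_+. \tag{9}$$

With exact inputs, the scores are

$$s(j,S)=\mathbb E\big[Y_j\big(1+\kappa(1-X_S)\big)\big],\qquad \tau(S)=1-\mathbb E\,\omega(X_S).$$

The computed scores, denoted $\hat s$ and $\hat\tau$, differ from these by at most $3\delta$. Since $\omega(Y_i)=1-Y_i$, the choice of $C$ and $A$ gives

$$\mathbb EY_i\le\lambda\ \ (i\in O),\qquad \mathbb E\,\omega(Y_i)\le\lambda\ \ (i\in C),\qquad \mathbb E\,\omega(X_A)\le\lambda\ \ (\text{if }A\ne\emptyset). \tag{10}$$

When $\kappa=\beta^2$, it is also true that

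$$\mathbb EF(Y,T)\le\lambda\qquad\text{for all }T\subseteq O\text{ with }|T|>|A|. \tag{11}$$

To prove this, let $m=|T|$. Since $1/a=1+\kappa$ and $b=a\kappa$,

$$(a+bx)\big(1+\kappa(1-x)\big)=1+a\kappa^2x(1-x)\ge1\qquad(0\le x\le1).$$

For any set $S'\ni j$ of size $m$, one has $|Y|\ge mX_{S'}$. Consequently

$$\mathbb E\frac{mY_j}{am+b|Y|}\le s(j,S').$$

Choose a bijection $i:T\to S_m$ that fixes $T\cap S_m$. For $j\in T$, take $S'=(S_m\setminus\{i(j)\})\cup\{j\}$. Then $\hat s(j,S')\le\hat s(i(j),S_m)+\epsilon$. This is trivial if $j\in S_m$, and it is the stopping condition otherwise. Averaging over $j\in T$ gives

$$\mathbb EF(Y,T)\le\hat\tau(S_m)+\epsilon+3\delta.$$

As $m>|A|$, one has $\hat\tau(S_m)\le1/2$. This proves (11).

**Step 3: F-measure and Jaccard distance.** Let $h=C\cup A$ and $h'\ne h$. Use the notation of Step 1 with

$$K=C\cap h',\qquad S=(C\setminus h')\cup A,\qquad T=h'\setminus C.$$

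If $S\ne\emptyset$, then $x$ is a fixed convex combination of the $Y_i$ with $i\in C\setminus h'$ and, when $A\neq\emptyset$, of $X_A$. If $S=\emptyset$, then $\omega(x)=0$. So (10) and convexity give

$$\mathbb E\,\omega(x)\le\lambda,\qquad \mathbb Ex'\le\lambda.$$

If $h'=\emptyset$, then $S\ne\emptyset$, and both $\Delta_F$ and $\Delta_J$ are at most $[\![Y=\emptyset]\!]\le\omega(x)$. Their expectations are therefore at most $\lambda$.

Assume now that $h'\ne\emptyset$. By (8) and (9), $\mathbb E\Delta_J\le\lambda$. If $g>L$, then $g>|A|$, so (6) and (11) give $\mathbb E\Delta_F\le\lambda$.

If $g\le L$, let $w=ag/(aL+bg)\in[0,1]$. Since $b\le a$, one has $aL/(aL+bg)\ge1-w$. Using $z\le g$,

$$\frac{a(g-z)+v}{aL+bz}\ge\frac{a(g-z)+v}{aL+bg}\ge w(1-x')+(1-w)\frac xa.$$

By (7) and (9),

$$\Delta_F\le\big[wx'+(1-w)(1-x/a)\big]_+\le wx'+(1-w)\,\omega(x).$$

Again $\mathbb E\Delta_F\le\lambda$.

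**Step 4: subset 0/1 loss.** If every labelling has probability at most $1/2+3\delta$, every prediction has regret at most $\lambda$. Otherwise, let $\mathbf P(y)>1/2+3\delta$. Then $C=y$. Every non-empty $S\subseteq O$ has $\tau(S)\le1-\mathbf P(y)$, so $\hat\tau(S)<1/2$. Thus $A=\emptyset$, and the algorithm returns the mode $y$.

The arguments for Jaccard distance and subset 0/1 loss use only $0\le\kappa\le1$.

**Step 5: running time.** For fixed $m$, define from the input values

$$\Psi(S)=\Big(1+\kappa-\frac\kappa m\Big)\sum_{j\in S}p_{jj}-\frac\kappa m\sum_{j,l\in S,\ j<l}p_{jl}.$$

A swap increases $\Psi$ by $\hat s(j,S')-\hat s(i,S)>\epsilon$. Hence no set is visited twice, and the loop terminates. Since $-m\le\Psi\le2m$, there are at most $3m/\epsilon$ swaps when $\epsilon>0$. Each search for a swap takes $O(n^2)$ operations, by first computing the sums $\sum_{l\in S}p_{jl}$ for all $j$. Summing over $m$ gives $O(n^4/\epsilon)$. ■

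## Appendix E. Proof of Proposition 6

Here $V=1/(1+\sqrt a)$, and substitution shows that $\varphi(1-V)=V$. Let $h=\{i:p_{ii}>1-V\}$ and $h'\ne h$. Use the notation of Step 1 of Appendix D with $K=h\cap h'$, $S=h\setminus h'$ and $T=h'\setminus h$. The threshold and Jensen's inequality give

$$\mathbb E(1-x)\le V,\qquad \mathbb E\varphi(x')\le\varphi(1-V)=V.$$

If $h'=\emptyset$, then $\Delta_F\le[\![Y=\emptyset]\!]\le1-x$. If $g>L$, then (6) and (1) give $\Delta_F\le\varphi(x')$. In the remaining case, put $\gamma=g/L\le1$. Then

$$\frac{a(g-z)}{aL+bz}=\frac{\gamma a(1-x')}{a+b\gamma x'}\ge\gamma\,\ell(x'),\qquad \frac v{aL+bz}\ge x\ge(1-\gamma)x.$$

By (7), $\Delta_F\le\gamma\varphi(x')+(1-\gamma)(1-x)$. In all three cases $\mathbb E\Delta_F\le V$. ■

## Appendix F. Proof of Theorem 9

The regret never exceeds one, so only the lower bound is needed. Fix $\xi\in(0,1/2)$. Let $\mathbf B$ be the distribution obtained by drawing $x$ uniformly from $[0,1]$ and then including each label independently with probability $x$. Let $\mathbf P_0$ produce $\emptyset$ with probability $1-\xi$, and a draw from $\mathbf B$ otherwise.

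Given a method of order $k$, let $A$ be the $m=\lceil\xi n\rceil$ labels that it ranks last on $\mathbf P_0$. A distribution $\mathbf P\sim_k\mathbf P_0$ will be built under which $Y$ is usually a single label of $A$. Define

$$W(y)=\left(\frac{|y|}n,\ \frac{|y\cap A|-(m/n)|y|}{\sqrt n}\right).$$

The law of $W$ under $\mathbf B$ does not depend on which $m$ labels form $A$. Apply the law of large numbers and the central limit theorem conditionally on $x$. They show that $W$ converges in distribution to

$$W_\infty=\Big(x,\ \sqrt{\xi(1-\xi)x(1-x)}\;Z\Big),$$

where $Z$ is an independent standard normal variable. This limit has a density.

Let $\|g\|$ be the largest absolute coefficient of a polynomial $g$ in two variables. There is $c=c(k,\xi)>0$ such that, for all large $n$ and all $g$ of degree at most $k$,

$$\mathbb E_{\mathbf B}|g(W)|\ge c\|g\|. \tag{12}$$

Otherwise, along some sequence of values of $n$, there would be polynomials $g_n$ of norm one with $\mathbb E_{\mathbf B}|g_n(W)|\to0$. A subsequence would converge to a non-zero polynomial $g$ with $g(W_\infty)=0$ almost surely. This is impossible, because $W_\infty$ has a density.

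Now $W(\emptyset)=(0,0)$. All singletons in $A$ have the same image $w_n$, whose coordinates lie in $[0,n^{-1/2}]$. By (12), the linear functional $\Lambda(g)=g(0,0)-g(w_n)$ satisfies

$$|\Lambda(g)|\le Cn^{-1/2}\,\mathbb E_{\mathbf B}|g(W)|,$$

with $C$ depending only on $k$ and $\xi$. By the Hahn–Banach theorem in $L^1$ of the law of $W$, there is a function $\psi$ with $|\psi|\le Cn^{-1/2}$ and

$$\Lambda(g)=\mathbb E_{\mathbf B}[\psi(W)g(W)]\qquad\text{for all }g\text{ of degree at most }k.$$

Let $\mathbf U$ be uniform on the singletons in $A$, and put

$$\mathbf P(y)=(1-\xi)\,\mathbf U(y)+\big(\xi+(1-\xi)\psi(W(y))\big)\,\mathbf B(y).$$

For large $n$ the second term is non-negative. Its total mass is $\xi$, since $\Lambda(1)=0$. So $\mathbf P$ is a distribution, and by construction $\mathbb E_{\mathbf P}g(W)=\mathbb E_{\mathbf P_0}g(W)$ for every $g$ of degree at most $k$.

Both distributions are invariant under permutations that preserve $A$. Under either one, a set with $i$ labels in $A$ and $j$ labels outside $A$ is contained in $Y$ with probability

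$$\mathbb E\left[\binom{|Y\cap A|}i\binom{|Y\setminus A|}j\right]\Big/\left[\binom mi\binom{n-m}j\right].$$

This is the expectation of a polynomial of degree $i+j$ in $W$. Hence $\mathbf P\sim_k\mathbf P_0$, and the method ranks $A$ last on $\mathbf P$ as well.

On a singleton in $A$, its loss is at least $(n-m)/(n-1)$. A ranking that puts $A$ first has loss at most $(m-1)/(n-1)$. The regret of the method is therefore at least

$$(1-\xi)\,\frac{n-2m+1}{n-1}-\xi.$$

This bound does not depend on the method, and it tends to $(1-\xi)(1-2\xi)-\xi$. Letting $\xi\to0$ completes the proof. ■
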